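# Two-Trajectory MPC without a Convergence Constraint: An Order-Optimal Horizon for Linear Systems under Partially Unknown Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-trajectory model predictive control (MPC) optimizes an optimistic learning trajectory whose first input must also start a certified backup trajectory. Soloperto, Mesbah and Allgöwer showed that this scheme can stall for arbitrarily long horizons, and added a constraint that forces convergence. We ask whether sensing can take over the role of that constraint.

We consider controllable linear systems and a convex constraint set of diameter $D$. Its convex inner and outer estimates agree within distance $h$ of every visited state-input pair. Suppose that every recoverable state can reach a given steady state in $N_r$ steps. We prove that, for horizons $N>N_r(\lfloor D/h\rfloor+1)$ and arbitrary time-varying convex costs, the backup raises the optimal cost at only a bounded number of time steps. With a quadratic tracking cost, $N$ at least the state dimension, and finitely many updates of the outer estimate, the closed loop converges to the best admissible setpoint. The order $N_rD/h$ is optimal in the worst case, since a constant fraction of this horizon can produce an attracting periodic orbit.

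A deadline for the backup removes the condition involving $N_r$. Used as a safety filter, with fixed horizon and fixed state-input dimension $d\ge3$, the resulting scheme disagrees with the full-information filter at $O((D/h)^{d-1})$ steps. No deterministic safe filter has a better worst-case order.

## I. Introduction

*Motivation:* A controller that only partly knows its constraints can plan twice. A learning trajectory uses an optimistic estimate of the constraint set. A backup trajectory stays in the region already certified, and the two share their first input. Ideally, only the learning trajectory is charged in the cost.

Soloperto, Mesbah and Allgöwer [1] found that this ideal scheme may postpone its progress forever, however long the horizon. Their remedy is a storage constraint that forces the cost of the backup to decrease. It restores a Lyapunov argument, but it ties the controller to a tracking objective and gives it a finite budget for optimism.

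In the counterexample of [1], the sensor never reveals anything. This raises a question: *can the backup keep overruling the learning trajectory while the controller learns nothing?* For linear systems with convex constraints, we show that the answer is governed by the product of the horizon and the sensing radius.

*Related work:* Planning with an optimistic and a safe trajectory appears in [2], [3], and artificial setpoints go back to [4]. The convergence results for such schemes that we know of, [1] and [5], constrain the decrease of the backup cost. The second cites the example of [1] as the reason. Decrease constraints are also used to stabilize predictive safety filters [6], [7]. Convexity alone does not make them superfluous, since barrier function filters can create undesired equilibria for linear systems with affine constraints [8].

Guaranteed exploration for nonlinear systems is obtained in [9], [10] by deliberately steering to informative states. In [11], exploratory inputs are applied when a safety filter loses feasibility. Those works treat noisy measurements, which we do not. The schemes studied here contain no exploration objective.

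The idea closest to our mechanism is the semipermeability of the boundary of a viability kernel [12]: a viable trajectory on that boundary stays there until it meets the boundary of the constraint set. A receding horizon breaks this property, because the backup is postponed at every step. We determine the horizon at which a usable form of it returns.

*Contributions:* Call a time step *blocked* if the backup raises the optimal cost of the learning trajectory. For linear dynamics and consistently updated convex sets (Assumption 1), we prove the following.

- *Sufficient horizon.* If the recovery time $N_r$ is finite and $N>N_r(\lfloor D/h\rfloor+1)$, every blocked step is soon followed by a discovery. The number of blocked steps is therefore bounded (Theorem 1). Under the tracking conditions of Assumption 2, the scheme converges without either of the two modifications made in [1].
- *Necessary horizon.* The order $N_rD/h$ cannot be improved, even for stable plants with two states and polytopic constraints (Theorem 2).
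- *Deadlines.* If the arrival time of the backup is frozen after a blocked step, the number of blocked steps is bounded for every horizon, even when $N_r=\infty$ (Theorem 3).
- *Optimality.* For safety filters, this bound has the optimal worst-case order in $h$ among deterministic filters, for fixed $N\ge d\ge3$ (Theorem 4).

The nonlinear and nonconvex problems of [1] are not covered.

*Outline:* Sections II and III introduce the setting and the scheme. Section IV states the results. They are proved in Section V, except for Theorem 2, whose example is constructed in Section VI. Section VII concludes.

*Notation:* Norms are Euclidean unless marked, $\mathbb B_a$ is the open ball of radius $a$ about the origin, and $\oplus$ is the Minkowski sum. Vector inequalities are componentwise. The symbol $c_d$ denotes positive constants that depend only on $d$ and may differ between occurrences.

## II. Problem Setup

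Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\mathbb Z\subset\mathbb R^d,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, and $(A,B)$ is controllable. The unknown set $\mathbb Z$ is compact and convex, with diameter $D$. We fix a sensing radius $h\le D$ and a margin $\lambda\in(0,h/2)$.

*Steady-state manifold:* As in [1], for a closed convex set $\mathbb A$ let
$$\mathbb S(\mathbb A):=\{r=(x^s,u^s)\mid x^s=Ax^s+Bu^s,\ r\oplus\mathbb B_\lambda\subseteq\mathbb A\}.$$
This set is closed and convex. We assume that the surroundings of one steady state $r^0\in\mathbb S(\mathbb Z)$ have been sensed initially, and we write $z_{-1}:=r^0$. The system may start there, but need not.

**Assumption 1.** The safe set $\mathbb E_t$ and the estimate $\mathbb Z_t$ are closed and convex. For all $t\ge0$,
$$\mathbb E_t\subseteq\mathbb E_{t+1}\subseteq\mathbb Z\subseteq\mathbb Z_{t+1}\subseteq\mathbb Z_t,$$
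$$\mathbb Z_t\cap(z_s\oplus\mathbb B_h)\subseteq\mathbb E_t\qquad(-1\le s<t).\tag{2}$$

Unlike [1], we thus require that the safe set keeps what was sensed and that the estimate excludes what was seen to be forbidden.

**Remark 1.** Suppose that the sensor reports $\mathbb Z\cap(z_s\oplus\mathbb B_h)$. Let $\mathbb E_t$ be the closed convex hull of a prior safe set and the reports. Let $\mathbb Z_t$ be the intersection of a convex prior outer estimate with all half-spaces supporting $\mathbb Z$ at reported boundary points. Then (2) holds. Indeed, if $w\in z_s\oplus\mathbb B_h$ lies outside $\mathbb Z$, its projection onto $\mathbb Z$ lies in the same ball, and a supporting half-space at the projection excludes $w$.

If $\mathbb Z$ is a polytope, this estimate changes only finitely often. For general $\mathbb Z$, the same is achieved by using only reports taken at distance at least $h/2$ from all reports used before. Then (2) holds with $h/2$ in place of $h$.

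*Control goal:* The constraints must hold at all times. Apart from a bounded number of steps, the controller should act as if its estimate $\mathbb Z_t$ were certified.

### A. Motivating example

The counterexample of [1] has three states. The goal can be reached by an expensive certified move or by a cheap unverified detour. Both trajectories begin by waiting, after which the learning trajectory takes the detour and the backup takes the expensive move. The same pair is optimal at the next step, so the system waits forever.

The sets in that example are finite, so no compromise between the two trajectories exists. With convex sets, any backup that has some room to spare can be moved slightly towards the optimistic plan. The issue is then whether a closed loop that senses nothing new must leave such room.

## III. Preliminaries for the MPC Scheme

### A. MPC scheme with two trajectories

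For $k\ge0$, let $\mathcal P_k(x,\mathbb A)$ be the set of sequences $p=(p_0,p_1,\dots)$ of state-input pairs in $\mathbb A$ that start from the state $x$, obey the dynamics, and satisfy
$$p_j=p_k\in\mathbb S(\mathbb A)\qquad\text{for all }j\ge k.$$
This is a terminal equality constraint with artificial setpoint $p_k$. The set $\mathcal P_k(x,\mathbb A)$ is convex, and it grows with $k$ and with $\mathbb A$.

Given a horizon $N\ge1$ and a backup horizon $N^B_t\le N$, the controller solves
$$
\begin{aligned}
\min_{p^L,\,p^B}\quad&\mathcal J_t(p^L)\\
\text{s.t.}\quad&p^L\in\mathcal P_N(x_t,\mathbb Z_t),\quad p^B\in\mathcal P_{N^B_t}(x_t,\mathbb E_t),\quad p^L_0=p^B_0.
\end{aligned}\tag{3}
$$
It applies $z_t=p_0^{L,*}$, where $p^{L,*}$ is an optimal learning trajectory. We assume throughout that (3) is feasible at $t=0$ with $N_0^B=N$.

Whenever $N_{t+1}^B\ge N_t^B-1$, the shifted backup can serve as both trajectories at time $t+1$. Hence (3) remains feasible and $z_t\in\mathbb Z$.

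With $N^B_t=N$ and a tracking cost, (3) is the scheme of [1] with its convergence constraint and its backup offset cost both removed.

### B. Cost functions

Each $\mathcal J_t$ is a real-valued convex function of $(p_0,\dots,p_N)$ for which the minimum in (3) is attained. It may vary arbitrarily with time. Two cases are of particular interest.

The *filter cost* is $\|u-u^{\rm req}_t\|^2$, where $u$ is the input in $p_0$ and $u_t^{\rm req}$ is an externally requested input. With this cost, (3) is a predictive safety filter [6].

The *tracking cost* is
$$\mathcal J_t(p)=\sum_{j=0}^{N-1}\ell(p_j,p_N)+T(p_N),\qquad \ell(z,r)=\|x-x^s\|_Q^2+\|u-u^s\|_R^2.\tag{4}$$

**Assumption 2** (used only for convergence)**.** The cost is (4), with $Q,R\succ0$ and $N\ge n$. The offset cost $T$ is a nonnegative quadratic function that is strictly convex on the subspace of steady states. The estimate $\mathbb Z_t$ changes only finitely often.

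We denote by $r^d$ the minimizer of $T$ over $\mathbb S(\mathbb Z)$.

### C. Blocked steps and recovery time

**Definition 1.** Step $t$ is *blocked* if $p^{L,*}$ does not minimize $\mathcal J_t$ over $\mathcal P_N(x_t,\mathbb Z_t)$. The *full-information problem* is the minimization of $\mathcal J_t$ over $\mathcal P_N(x_t,\mathbb Z)$.

**Proposition 1.** Let Assumption 1 hold, and let (3) be feasible at all times.

(a) With the filter cost, every unblocked step applies the optimal input of the full-information problem.

(b) Under Assumption 2, if only finitely many steps are blocked, then $z_t\to r^d$. Moreover, from some time on, $p^{L,*}$ solves the full-information problem.

**Definition 2.** A state $x$ is *recoverable* if $\mathcal P_k(x,\mathbb Z)\neq\emptyset$ for some $k$. The *recovery time* $N_r$ is the least positive integer such that every recoverable $x$ admits some $p\in\mathcal P_{N_r}(x,\mathbb Z)$ with $p_{N_r}=r^0$. If there is no such integer, $N_r=\infty$.

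The recovery time depends on the true constraints, but not on the sensor, the estimates or the costs.

**Definition 3.** A point $z\in\mathbb Z$ is *$\rho$-known at time $t$* if $\mathbb Z_t\cap(z\oplus\mathbb B_\rho)\subseteq\mathbb E_t$.

## IV. MPC without the Convergence Constraint

Set $\nu:=\max\{d-1,\,3/2\}$.

### A. The horizon that replaces the constraint

**Theorem 1.** Let Assumption 1 hold and let $N_r<\infty$. Let $K>D/h$ be an integer, and suppose that
$$N^B_t=N\ge KN_r+1.$$
Then, for any sequence of costs as in Section III-B, the number of blocked steps is at most
$$c_d\,(KN_r+1)\left(\frac{D}{h-D/K}\right)^{\nu}.$$
If Assumption 2 also holds, then $z_t\to r^d$.

For $N\ge\lceil2D/h\rceil N_r+1$, the bound becomes $c_dN_r(D/h)^{\nu+1}$. It covers the whole operation of the controller, however often the target changes.

**Theorem 2.** For every integer $N_r\ge2$, there are a Schur stable system with $n=m=2$, a polytope $\mathbb Z$ with recovery time $N_r$ and $D\le48$, and a tracking cost with the following property.

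For every $h\le1/480$ and $\lambda\in(0,h/2)$, there is a prior safe polytope $\mathbb E_0$ such that, for each horizon with
$$12N_r\le N\le\frac{N_r}{40h},\tag{5}$$
the closed loop enters an orbit of period two from a nonempty open set of initial states. Here $N_t^B=N$, $\mathbb Z_0=\mathbb R^4$, and the sets are updated as in Remark 1. Assumptions 1 and 2 hold, and every step is blocked.

The upper limit in (5) is at least $N_rD/(1920h)$. Thus, for large $D/h$, the worst-case horizon beyond which the convergence constraint can be dropped is of order $N_rD/h$. The constants in Theorem 2 are not optimized.

### B. A deadline for the backup

A long horizon is needed only because the backup can be postponed. The following rule forbids postponement until something has been learned.

*Deadline rule.*

1. If no deadline is pending at time $t$, use $N_t^B=N$. If this step is blocked, open a deadline and record $s:=t$.
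2. At times $t>s$ with the deadline still pending, use $N_t^B=s+N-t$.
3. After applying $u_t$, including at $t=s$, cancel the pending deadline if $z_t$ is not $(h/2)$-known at time $s$.

Step 1 requires one additional convex program. For polytopic sets, step 3 requires one second-order cone program per facet of $\mathbb E_s$. The rule uses neither $D$ nor $N_r$, and it places no bound on any cost.

**Theorem 3.** Let Assumption 1 hold, with arbitrary $N\ge1$ and $N_r\le\infty$. Under the deadline rule, a deadline opened at time $s$ is cancelled no later than time $s+N$. Problem (3) is always feasible, and for any sequence of costs as in Section III-B, at most
$$c_d\,(N+1)\,(D/h)^{\nu}$$
steps are blocked. If Assumption 2 also holds, then $z_t\to r^d$.

For the filter cost, call a step a *mistake* if the applied input differs from the optimal input of the full-information problem at the current state. By Proposition 1(a), Theorem 3 also bounds the number of mistakes.

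**Theorem 4.** Consider the shift register $z_t=(u_{t-n},\dots,u_t)$ with $m=1$, $x_0=0$ and $r^0=0$. Let $N\ge d$ and $h\le1/(4\sqrt d)$. Take any deterministic filter whose only information on $\mathbb Z$ at time $t$ consists of the reports $\mathbb Z\cap(z_s\oplus\mathbb B_h)$, $-1\le s<t$. Suppose that it is safe for all requests and for every compact convex $\mathbb Z$ with $\mathbb B_{1/2}\subseteq\mathbb Z\subseteq\overline{\mathbb B}_1$.

Then, for $\mathbb Z=\overline{\mathbb B}_1$ and some request sequence, the filter makes at least $c_dh^{-(d-1)}$ mistakes. This holds even if it knows all requests in advance.

For fixed $N\ge d\ge3$, Theorems 3 and 4 match up to a constant factor. In this worst-case sense, deliberate exploration cannot improve on the order achieved by the deadline rule.

## V. Theoretical Analysis

### A. A backup with room to spare does not block

Let $\mathbb I_t$ be the set of all $z\in\mathbb E_t$ such that, for every $w\in\mathbb Z_t$,
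$$(1-\eta)z+\eta w\in\mathbb E_t\quad\text{for all sufficiently small }\eta>0.$$
Since $\mathbb E_t$ is convex, so is $\mathbb I_t$. Since $\mathbb Z_t$ is convex and $\mathbb B_\rho$ is open,
$$z\text{ is }\rho\text{-known at time }t\quad\Longrightarrow\quad\mathbb Z\cap(z\oplus\mathbb B_\rho)\subseteq\mathbb I_t.\tag{6}$$

**Lemma 1.** Let $N_t^B=N$. Suppose that some $q\in\mathcal P_N(x_t,\mathbb Z)$ satisfies the following:

- $q_0=z_t$;
- $q_j\in\mathbb I_t$ for all $j<N$;
- $q_N$ is $\rho$-known at time $t$ for some $\rho>\lambda$.

Then step $t$ is not blocked.

*Proof.* Take any $p\in\mathcal P_N(x_t,\mathbb Z_t)$, and set
$$p^L=(1-\eta)p^{L,*}+\eta p,\qquad p^B=(1-\eta)q+\eta p.$$
Both belong to $\mathcal P_N(x_t,\mathbb Z_t)$, and they have the same first pair.

For small $\eta>0$, the definition of $\mathbb I_t$ gives $p_j^B\in\mathbb E_t$ for $j<N$. The ball $p_N^B\oplus\mathbb B_\lambda$ lies in $\mathbb Z_t$, and for small $\eta$ it also lies in $q_N\oplus\mathbb B_\rho$. Hence it lies in $\mathbb E_t$.

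The pair $(p^L,p^B)$ is therefore feasible for (3), and
$$\mathcal J_t(p^{L,*})\le\mathcal J_t(p^L)\le(1-\eta)\mathcal J_t(p^{L,*})+\eta\mathcal J_t(p).$$
Thus $\mathcal J_t(p^{L,*})\le\mathcal J_t(p)$. ∎

The trajectory $q$ need not be available to the controller. Below, we build it from the *future* of the closed loop.

### B. Counting discoveries

**Lemma 2.** Let $0<\sigma<h$ and $0\le t_1\le k_1<t_2\le k_2<\dots<t_M\le k_M$. Suppose that, for each $i$, the pair $z_{k_i}$ is not $(h-\sigma)$-known at time $t_i$. Then $M\le c_d(D/\sigma)^\nu$.

The proof uses a device from the polytopal approximation of convex bodies [13], namely comparison with an enclosing ball.

*Proof.* Choose $w_i\in\mathbb Z_{t_i}\setminus\mathbb E_{t_i}$ with $\|w_i-z_{k_i}\|<h-\sigma$. If $\operatorname{dist}(w_i,\mathbb Z)>\sigma/2$, move $w_i$ towards $z_{k_i}$ until this distance equals $\sigma/2$. The stated properties are preserved. By (2),
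$$\mathbb Z_t\cap(w_i\oplus\mathbb B_\sigma)\subseteq\mathbb E_t\qquad(t>k_i).\tag{7}$$
Hence $\|w_j-w_i\|\ge\sigma$ for $j>i$.

*Points near the boundary.* Enclose $\mathbb Z$ in a closed ball of radius $D$. The metric projection onto $\mathbb Z$ is nonexpansive and maps the sphere bounding this ball onto $\partial\mathbb Z$. Therefore $\partial\mathbb Z$ has a $\sigma$-net with at most $c_d(D/\sigma)^{d-1}$ points. A ball of radius $2\sigma$ contains at most $5^d$ of the $w_i$. So at most $c_d(D/\sigma)^{d-1}$ indices satisfy $\operatorname{dist}(w_i,\partial\mathbb Z)<\sigma$.

*The remaining points.* These satisfy $w_i\oplus\mathbb B_\sigma\subseteq\mathbb Z$. By (7), this ball lies in $\mathbb E_{k_i+1}$. Choose a unit vector $g$ with $g^\top(z-w_i)\le0$ for all $z\in\mathbb E_{t_i}$. The cap
$$\{z\in w_i\oplus\mathbb B_{D+\sigma}\mid g^\top(z-w_i)>D\}$$
lies in $\mathbb E_{k_i+1}\oplus\mathbb B_D$ and is disjoint from $\mathbb E_{t_i}\oplus\mathbb B_D$.

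Its height is $\sigma$ and its base radius is at least $\sqrt{2D\sigma}$, so its volume is at least $c_d\,\sigma(D\sigma)^{(d-1)/2}$. Because the safe sets increase, the caps for different indices are disjoint. They all lie in a ball of radius $2D$. Hence there are at most $c_d(D/\sigma)^{(d+1)/2}$ such indices.

Finally, $D/\sigma\ge1$ and $\max\{d-1,(d+1)/2\}=\nu$ for $d\ge2$. ∎

### C. Proof of Theorem 1

Put $\sigma=(h-D/K)/2$ and $\rho=h-\sigma$, so that $D/K<\rho<h$. Note that $K\ge2$, and that $r^0$ is $h$-known at all times.

*Claim.* If $z_t,\dots,z_{t+KN_r}$ are all $\rho$-known at time $t$, then step $t$ is not blocked.

We construct a backup that leaves the closed-loop trajectory in $K$ equal portions, with only one portion in transit at a time. Let $j_i=1+iN_r$ for $i=0,\dots,K$. Every closed-loop state is recoverable, since it has a backup. For $i=0,\dots,K-1$, we can therefore choose $q^i\in\mathcal P_N(x_t,\mathbb Z)$ with
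$$q^i_j=z_{t+j}\quad(j<j_i),\qquad q^i_j=r^0\quad(j\ge j_{i+1}).$$
Here we used $j_K\le N$. Define
$$q=\frac1K\sum_{i=0}^{K-1}q^i\in\mathcal P_N(x_t,\mathbb Z).$$
Then $q_0=z_t$ and $q_j=r^0$ for $j\ge j_K$. These points belong to $\mathbb I_t$ by (6).

For $j_i\le j<j_{i+1}$, we have
$$
\begin{aligned}
q_j&=\frac{i\,r^0+(K-1-i)\,z_{t+j}+q^i_j}{K}\\
&=\frac{i}{K-1}\left[r^0+\frac{q_j^i-r^0}{K}\right]+\frac{K-1-i}{K-1}\left[z_{t+j}+\frac{q_j^i-z_{t+j}}{K}\right].
\end{aligned}
$$
Each bracket is a point of $\mathbb Z$ within distance $D/K<\rho$ of a $\rho$-known point. By (6), both brackets belong to $\mathbb I_t$, and by convexity so does $q_j$. Since $q_N=r^0$ is $h$-known and $h>\lambda$, Lemma 1 proves the claim.

Now let $t_1$ be the first blocked step, and let $t_{i+1}$ be the first blocked step after $t_i+KN_r$. By the claim, there is $k_i\in[t_i,t_i+KN_r]$ such that $z_{k_i}$ is not $\rho$-known at time $t_i$. Lemma 2 bounds the number of these intervals by $c_d(D/\sigma)^\nu$.

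The intervals cover all blocked steps, and each contains $KN_r+1$ steps. This proves the bound. Convergence follows from Proposition 1(b). ∎

### D. Proof of Theorem 3

The backup horizon decreases by at most one per step. Problem (3) is therefore feasible as long as the rule prescribes $N^B_t\ge0$.

Suppose that a deadline opened at time $s$ is not cancelled at any of the times $s,\dots,s+N$. Then $z_s,\dots,z_{s+N}$ are all $(h/2)$-known at time $s$. Moreover, $N^B_{s+N}=0$, so $z_{s+N}\in\mathbb S(\mathbb Z)$. Hence
$$q=(z_s,\dots,z_{s+N},z_{s+N},\dots)\in\mathcal P_N(x_s,\mathbb Z).$$
By (6) and $h/2>\lambda$, Lemma 1 applies at time $s$. Thus step $s$ was not blocked, a contradiction.

Every deadline therefore lasts at most $N+1$ steps, and $N_t^B$ never becomes negative. Apply Lemma 2 with $\sigma=h/2$ to the opening and cancellation times. It shows that there are at most $c_d(D/h)^\nu$ deadlines.

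Every blocked step opens a deadline or occurs while one is pending, which gives the bound. Convergence follows from Proposition 1(b). ∎

### E. Proof of Proposition 1

(a) At an unblocked step, $u_t$ is the closest point to $u_t^{\rm req}$ among the first inputs of $\mathcal P_N(x_t,\mathbb Z_t)$. Because it starts a backup, it is also a first input of the smaller convex set $\mathcal P_N(x_t,\mathbb Z)$. It is therefore the unique closest such input.

(b) The first part is the usual argument for tracking MPC [4]. For large $t$, no step is blocked and $\mathbb Z_t$ equals a fixed set $\bar{\mathbb Z}$. Let $J_t$ be the optimal cost and $r_t=p_N^{L,*}$. Shifting the learning trajectory gives
$$J_{t+1}\le J_t-\ell(z_t,r_t).$$
Hence $J_t$ decreases to a limit $J_\infty$, and $z_t-r_t\to0$. In particular, $r_t$ is bounded. Let $\bar r$ minimize $T$ over $\mathbb S(\bar{\mathbb Z})$, and put $\Delta=\sup_t\|r_t-\bar r\|$.

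By controllability and $N\ge n$, there are $\chi,\gamma>0$ with the following property. If $r\in\mathbb S(\bar{\mathbb Z})$ and $\|x-x^s\|\le\chi$, then a deadbeat trajectory from $x$ to $r$ stays in $r\oplus\mathbb B_\lambda$ and costs at most $\gamma\|x-x^s\|^2+T(r)$.

Fix $\eta\in(0,1)$ with $\eta\Delta<\chi$, and use $r=(1-\eta)r_t+\eta\bar r$. Since $T(r_t)\le J_t$, for large $t$ we obtain
$$J_t\le\gamma(\|z_t-r_t\|+\eta\Delta)^2+(1-\eta)J_t+\eta T(\bar r).$$
Letting $t\to\infty$ gives $J_\infty\le T(\bar r)+\gamma\eta\Delta^2$. Letting $\eta\to0$ gives $J_\infty\le T(\bar r)$.

As $T(\bar r)\le T(r_t)\le J_t$, it follows that $r_t\to\bar r$ and that the stage costs of $p^{L,*}$ tend to zero. Thus every entry of $p^{L,*}$, including $z_t$, tends to $\bar r$.

For large $t$, all these entries and the ball $r_t\oplus\mathbb B_\lambda$ lie in $\bar{\mathbb Z}\cap(z_{t-1}\oplus\mathbb B_h)$. By (2), they lie in $\mathbb Z$. So $p^{L,*}$ is feasible, and hence optimal, for the full-information problem. Finally, $\bar r\in\mathbb S(\mathbb Z)\subseteq\mathbb S(\bar{\mathbb Z})$, which gives $\bar r=r^d$. ∎

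### F. Proof of Theorem 4

Consider the unit vectors whose entries are all at least $1/(2\sqrt d)$. Choose a maximal $4h$-separated set $w^1,\dots,w^M$ among them. Then $M\ge c_dh^{-(d-1)}$.

Request the $d$ entries of $w^1$, then $n$ zeros, then the entries of $w^2$, and so on, ending with zeros. Let $\hat z_t$ be the pairs obtained if all requests are applied. Each $\hat z_t$ meets at most one block of nonzero requests, so $\|\hat z_t\|\le1$.

At one time $t_i$ we have $\hat z_{t_i}=w^i$. Every other $\hat z_s$ either equals another $w^j$ or has a zero entry. Hence
$$\|\hat z_s-w^i\|\ge2h\qquad(s\ne t_i).\tag{8}$$

Run the filter with $\mathbb Z=\overline{\mathbb B}_1$. For each $i$, at least one of the following holds:

- $z_{t_i}\ne w^i$;
- $\|z_s-w^i\|<2h$ for some $0\le s<t_i$.

Otherwise, remove from $\mathbb Z$ a small open cap that contains $w^i$ and lies in $w^i\oplus\mathbb B_h$. No report before time $t_i$ changes. The filter would again produce $z_{t_i}=w^i$, which is now unsafe.

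By (8), either alternative yields a time $s\le t_M$ with $z_s\ne\hat z_s$. A given time serves at most one index under each alternative. So there are at least $M/2$ such times.

It remains to relate these times to mistakes. Applying zeros after any pair in $\overline{\mathbb B}_1$ keeps the system in $\overline{\mathbb B}_1$ and reaches the origin within $d\le N$ steps. Consequently, the full-information filter accepts a zero request at every state reached. It also accepts the current request whenever $x_t$ is the state of $\hat z_t$.

Suppose there is no mistake during $[s-3n,s]$. The latest block starting by time $s$ starts at some $s'\ge s-2n$. Either $s'=0$, or the $n$ preceding zeros were applied. In both cases $x_{s'}=0$, as in the requested trajectory. All requests from $s'$ to $s$ are then applied, so $z_s=\hat z_s$.

Each mistake thus accounts for at most $3n+1$ of the times found above. There are at least $M/(6n+2)$ mistakes. ∎

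## VI. Example

We construct the example of Theorem 2. The optimistic controller prefers a decaying response that first overshoots. At a corner of the set of states with a backup, this overshoot is forbidden at every step.

*Problem setup:* Let $\beta=2/N_r\in(0,1]$ and
$$C=\begin{bmatrix}-3&8\\-1/2&1\end{bmatrix},\qquad A=-(I+\beta C),\qquad B=\beta I.$$
In terms of $v:=u-Cx$, the dynamics are $x^+=-x+\beta v$. With $\delta=20h$, define
$$\mathbb Z=\{\|x\|_\infty\le2,\ \|v\|_\infty\le1\},\qquad\mathbb E_0=\{\|x\|_\infty\le2,\ \|v\|_\infty\le\delta\},\qquad r^0=0.$$
Evaluating the vertices gives $D=2\sqrt{553}<48$.

The trajectory
$$x_k=(-1)^k(1-k/N_r)\,x,\qquad v_k=(-1)^kx/2\tag{9}$$
takes any $x$ with $\|x\|_\infty\le2$ to the origin in $N_r$ admissible steps. From $x=(2,2)$, fewer steps do not suffice. Hence the recovery time is $N_r$.

The matrix $G=C+I$ satisfies $G^2=0$ and $\|G\|=8.5$. Since $A=-((1-\beta)I+\beta G)$,
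$$\|A^k\|\le(1+8.5\,e\,k\beta)\,e^{-k\beta}\le18\,e^{-k\beta/2}.\tag{10}$$
In particular, $A$ is Schur stable.

*MPC scheme:* With $\kappa=10^{-7}$, take
$$Q=\kappa\beta I,\qquad R=I,\qquad T(r)=\|u^s\|^2/(\kappa\beta).$$
Steady states satisfy $u^s=(N_rI+C)x^s$, and this matrix is invertible. So $T$ is positive definite on steady states, and $r^d=0$.

*Inputs with a backup:* Let $b_i\le9$ be the norm of row $i$ of $[-C\ \ I]$. The set $\mathbb S(\mathbb E_0)$ is described by $x^s=\beta v^s/2$ and $|v^s_i|\le\delta-\lambda b_i$. The coordinates decouple, so $\mathcal P_{N-1}(x,\mathbb E_0)$ is nonempty exactly when
$$|x_i|\le a_i:=\beta\delta(N-1)+\beta(\delta-\lambda b_i)/2,\qquad i=1,2.\tag{11}$$
The state bound is inactive here, because (5) gives $a_i\le\beta\delta N\le1$.

Also, $a_i\ge\beta\delta(N-1)$ and $N\ge24$, so $a_i\ge\frac{23}{24}\|a\|_\infty$. It follows that
$$(Ca)_i\ge0.3\,\|a\|,\qquad i=1,2.\tag{12}$$

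*Optimistic cost:* Let $U(x,r)$ be the least cost, including $T(r)$, of an unconstrained trajectory from $x$ to the steady state $r$ in $N-1$ steps. It is a positive semidefinite quadratic form in $(x,r)$. The best unconstrained learning trajectory with first pair $(x,u)$ costs
$$W(x,u)=\min_r\big[\ell((x,u),r)+U(Ax+Bu,r)\big].$$
This is also a positive semidefinite quadratic form. We show that
$$\nabla_uW(a,Ca)>0.\tag{13}$$

To bound $U(\xi,0)$, apply $u=0$ for $L=N-1-N_r$ steps and then follow (9). By (10) and $1-e^{-\beta}\ge\beta/2$, the first phase costs at most $648\kappa\|\xi\|^2$. Since $\|C\|^2\le74.25$, each step of the second phase costs at most $100\|A^L\xi\|^2$. From (5) we have $L\beta\ge21$, so
$$\beta\,U(\xi,0)\le\big(648\kappa+64800\,e^{-21}\big)\|\xi\|^2\le0.011^2\,\|\xi\|^2.\tag{14}$$

Let $r$ be the minimizer defining $W(a,Ca)$, and note that $Aa+BCa=-a$. Comparison with the setpoint $0$ gives
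$$T(r)\le U(-a,r)\le W(a,Ca)\le75\|a\|^2/\beta.$$
Thus $\|u^s\|\le\sqrt{75\kappa}\,\|a\|\le0.003\|a\|$.

The Cauchy–Schwarz inequality for $U$ gives
$$|\xi^\top\nabla_xU(-a,r)|\le2\sqrt{U(-a,r)\,U(\xi,0)}.$$
Together with (14), this yields
$$\tfrac\beta2\|\nabla_xU(-a,r)\|\le0.011\sqrt{75}\,\|a\|\le0.096\|a\|.$$
Since
$$\tfrac12\nabla_uW(a,Ca)=Ca-u^s+\tfrac\beta2\nabla_xU(-a,r),$$
inequality (12) proves (13).

*Closed loop:* Let $x_0$ be close to $a$. By (11), every input with a backup satisfies $v\ge\bar v:=(x_0-a)/\beta$, and $\bar v$ itself has a backup. By continuity, the gradient in (13) is still positive at this input. Convexity makes $\bar v$ the unique optimum, so $x_1=-a$. The step is blocked because the gradient is nonzero.

The same argument applies at $a$ itself and, by symmetry, at $-a$. Hence $x_t=(-1)^ta$ for all $t\ge1$, provided that the sets do not change.

For $x_0$ close enough to $a$, all visited pairs satisfy $\|x\|_\infty\le3/2$ and $\|v\|_\infty\le h$. Their $h$-balls, and the $h$-ball about $r^0$, lie in $\mathbb E_0$ and contain no boundary point of $\mathbb Z$. By induction, $\mathbb E_t=\mathbb E_0$ and $\mathbb Z_t=\mathbb R^4$ for all $t$. Assumptions 1 and 2 hold, which proves Theorem 2. ∎

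*Discussion:* The amplitude of the orbit is about $40hN/N_r$. Throughout the range (5), a longer horizon therefore enlarges the oscillation. Two further examples show that other hypotheses of Theorem 1 cannot simply be omitted.

First, the estimate must be updated. In the example above, take $\mathbb E_t=\mathbb Z$ and keep $\mathbb Z_t=\mathbb R^4$, in violation of (2). The same calculation with $a=(2,2)$ gives a periodic orbit for every $N\ge12N_r$.

Second, if $N_r=\infty$, no horizon need bound the number of blocked steps. Take $h\le1/10$, $r^0=0$, the filter cost with zero requests, and
$$x^+=-2x+u,\qquad\mathbb Z_t=\mathbb Z=\{|x|\le2,\ |u|\le1\},\qquad\mathbb E_t=\mathbb Z\cap\{|u-x|\le2h\}.$$
Let $\alpha_k$ and $\bar\alpha_k$ be the largest states with a $k$-step trajectory to a setpoint in $\mathbb E_t$ and in $\mathbb Z$, respectively. Then $0<\alpha_0<\bar\alpha_0<1$, and
$$\alpha_{k+1}=\min\{(\alpha_k+1)/2,\ \alpha_k+2h\},\qquad\bar\alpha_{k+1}=(\bar\alpha_k+1)/2.$$
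Hence $\alpha_k<\bar\alpha_k<1$ for all $k$.

From $x_0=\alpha_{N-1}$, the scheme with $N_t^B=N$ applies $u_t=x_t=(-1)^t\alpha_{N-1}$, and (2) holds. The optimistic input has the smaller magnitude $\max\{0,\,2\alpha_{N-1}-\bar\alpha_{N-1}\}$, so every step is blocked. The deadline rule of Theorem 3 covers this case.

## VII. Conclusion

For linear systems with consistently sensed convex constraints and finite recovery time, a horizon of order $N_rD/h$ ensures that the backup can overrule the learning trajectory only when a discovery follows. Under Assumption 2, this makes the convergence constraint unnecessary, and the order of the horizon is optimal in the worst case. A deadline gives the same mechanism at short horizons. For safety filters with fixed $N\ge d\ge3$, it attains the optimal worst-case order of mistakes in $h$ among deterministic filters.

Our bounds grow exponentially with the dimension. Theorem 4 shows that this is unavoidable for general requests, but we do not know whether it is unavoidable for a fixed tracking target. It also remains open whether a single convex instance with $N_r=\infty$ can prevent tracking convergence at every horizon when no deadline is used.
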